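# SHARP SUFFICIENT DESCENT BOUNDS FOR ANDREI'S SCALED CONJUGATE GRADIENT DIRECTIONS: CONVEX FUNCTIONS AND A QUARTIC COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the directions of Andrei's scaled conjugate gradient algorithms with spectral scaling and Wolfe steplengths. For convex functions with $L$-Lipschitz gradient, we prove that $g_k^Td_k\le-\frac{3}{4L}\|g_k\|^2$ for $k\ge1$, and we refine the constant for each modulus of uniform convexity. These constants are optimal when the dimension is at least two and the Armijo parameter is less than $1/2$. For every pair of Wolfe parameters, we also construct a coercive quartic polynomial in two variables and a sequence of strong Wolfe steps along which sufficient descent fails. The same failure occurs for a function with Lipschitz gradient that satisfies the Polyak–Łojasiewicz inequality.

**Key words:** *unconstrained optimization, conjugate gradient algorithm, memoryless BFGS update, eigenvalue, sufficient descent condition, counterexample*

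**Mathematics Subject Classification:** *65K05, 90C53, 49M37, 15A18*

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them suitable for large instances of the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable. The scaled CG algorithms of Andrei [1, 2] combine Shanno's memoryless BFGS method [17] with the spectral scaling of Birgin and Martínez [7]. Their basic iteration is

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad d_0=-g_0,\quad d_{k+1}=-Q(s_k,y_k)g_{k+1},\tag{1.2}$$

where $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, and

$$Q(s,y)=\theta\Big(I-\frac{sy^T}{s^Ty}\Big)\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty},\qquad\theta=\frac{s^Ts}{s^Ty}.\tag{1.3}$$

The steplength $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.4}$$

with $0<\delta<\sigma<1$. The strong Wolfe conditions require in addition that $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$. We consider only indices with $g_k\ne0$. By induction, $s_k^Ty_k>0$, the matrix $Q(s_k,y_k)$ is positive definite, and $f(x_k)$ decreases.

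The convergence analysis of these algorithms uses the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2,\qquad\forall k\ge1,\tag{1.5}$$

with a constant $c>0$. The index $k=0$ is included by replacing $c$ with $\min\{1,c\}$. For uniformly convex functions with modulus $\mu>0$ and $L$-Lipschitz gradient, Babaie-Kafaki first proved (1.5) with a constant depending on $n$ [3]. An eigenvalue study [4] then gave

$$c=\frac{\mu}{L^2+L\mu}.\tag{1.6}$$

The spectra of scaled memoryless updates were examined further in [5], and modified directions designed for nonconvex problems were proposed in [6, 10]. The order of (1.6) can be improved by a standard argument: the inequality $y_k^Ty_k\le Ls_k^Ty_k$ for convex functions, familiar from the BFGS analysis following Powell [14], immediately gives $c=1/(2L)$. To our knowledge, the best constant has not been determined, nor has it been decided whether (1.5) holds for the unmodified directions without convexity.

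The nonconvergence examples of Powell [16], Dai [8] and Diao [9] do not answer the latter question, because their steps satisfy $g_{k+1}^Ts_k=0$. For such steps and an $L$-Lipschitz gradient, (1.3) gives

$$-g_{k+1}^Td_{k+1}=\frac{s_k^Ts_k}{s_k^Ty_k}\|g_{k+1}\|^2\ge\frac1L\|g_{k+1}\|^2,\tag{1.7}$$

whether or not $f$ is convex.

Here, both questions are addressed. In Section 2 we obtain a constant $c\ge3/(4L-\mu)$ for every $0\le\mu<L$, and prove that it is optimal for $n\ge2$ and $\delta<1/2$. In Section 3 we show that, for all $0<\delta<\sigma<1$, condition (1.5) can fail on a coercive quartic, and on a function with Lipschitz gradient satisfying the Polyak–Łojasiewicz inequality.

## 2 On the Optimal Sufficient Descent Constant for Convex Functions

We begin with the hypotheses. Those of [4] correspond to $\mu>0$.

**Definition 2.1.** For $\mu\in\mathbb R$, a differentiable function $f$ is called $\mu$-convex on an open convex set $\mathcal N$ if

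$$(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2,\qquad\forall x,x'\in\mathcal N.$$

In particular, $0$-convexity is ordinary convexity.

**Assumption 2.2.** On an open convex set $\mathcal N$ containing $\{x:f(x)\le f(x_0)\}$, the function $f$ is $\mu$-convex and $\nabla f$ is $L$-Lipschitz continuous, where $0\le\mu<L$.

The omitted case $\mu=L$ is trivial, since then $y_k=Ls_k$ and $Q(s_k,y_k)=I/L$.

We use the Baillon–Haddad theorem in the form given in [13, Theorem 3.1]. For a differentiable convex function $h$ on an open convex set and $\beta>0$, the following are equivalent:

- $\nabla h$ is $\beta$-Lipschitz continuous;
- $\frac\beta2\|x\|^2-h(x)$ is convex;
- $\|\nabla h(x)-\nabla h(x')\|^2\le\beta(\nabla h(x)-\nabla h(x'))^T(x-x')$ for all $x,x'$ in the set.

Under Assumption 2.2, the function $\frac L2\|x\|^2-f$ is therefore convex. Applying the theorem again, with $h=f-\frac\mu2\|x\|^2$ and $\beta=L-\mu$, gives the well-known inequality

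$$(y_k-\mu s_k)^T(Ls_k-y_k)\ge0.\tag{2.1}$$

Next, following [4], we examine the inverse of (1.3), namely

$$W(s,y)=\frac1\theta\Big(I-\frac{ss^T}{s^Ts}\Big)+\frac{yy^T}{s^Ty}.$$

Let $n\geq 2$, and write $s=\|s\|e$ and $y=\|s\|(ae+be')$, where $e,e'$ are orthonormal, $a=1/\theta>0$ and $b\ge0$. On the orthogonal complement of $\{e,e'\}$, the matrix $W$ acts as $aI$. In the basis $e,e'$ it is

$$\begin{pmatrix}a&b\\b&a+\omega\end{pmatrix},\qquad\omega=\frac{b^2}{a}.\tag{2.2}$$

This block has determinant $a^2$ and characteristic polynomial $(\lambda-a)^2-\omega\lambda$, whose roots lie on either side of $a$. Hence the largest eigenvalue of $W$ is

$$\lambda(a,\omega)=a+\frac\omega2+\sqrt{a\omega+\frac{\omega^2}4}.\tag{2.3}$$

This formula also holds for $n=1$, with $\omega=0$. We define

$$\omega_*(a)=\frac{(L-a)(a-\mu)}a,\qquad\Lambda(\mu,L)=\sup_{\mu<a<L}\lambda(a,\omega_*(a)).\tag{2.4}$$

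**Theorem 2.3.** *Under Assumption 2.2, the iteration (1.2)–(1.4) satisfies (1.5) with $c=1/\Lambda(\mu,L)$. Moreover,*

$$\frac3{4L-\mu}\le\frac1{\Lambda(\mu,L)}\le\frac1L,\qquad\frac1{\Lambda(0,L)}=\frac3{4L}.\tag{2.5}$$

*Proof.* All iterates lie in $\mathcal N$. For the pair $(s_k,y_k)$, inequality (2.1) reads $b^2\le(L-a)(a-\mu)$. Thus $\mu\le a\le L$ and $\omega\le\omega_*(a)$. The function (2.3) is continuous, and is increasing in $\omega$, so all eigenvalues of $W(s_k,y_k)$ are at most $\Lambda(\mu,L)$. Consequently,

$$-g_{k+1}^Td_{k+1}=g_{k+1}^TQ(s_k,y_k)g_{k+1}\ge\frac{\|g_{k+1}\|^2}{\Lambda(\mu,L)}.$$

Letting $a\to L$ in (2.4) gives $\Lambda\ge L$. For the upper bound, let $M=(4L-\mu)/3$ and $\mu<a<L$. Since $a<M$, we have $M(a-\mu)/a\le M-\mu$, and therefore

$$(M-a)^2-M\omega_*(a)\ge(M-a)^2-(M-\mu)(L-a)=\Big(a-\frac{2L+\mu}3\Big)^2\ge0.$$

As $M$ exceeds the smaller root of the characteristic polynomial, it follows that $M\ge\lambda(a,\omega_*(a))$. Finally, for $\mu=0$ and $a=2L/3$ we have $\omega_*(a)=L/3$ and $\lambda(a,\omega_*(a))=4L/3$. □

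An extremal matrix does not by itself show that $c$ is optimal. The method must also generate the extremal pair $(s_k,y_k)$, together with a gradient close to the corresponding eigenvector. The next theorem shows that both can happen.

**Theorem 2.4.** *Let $n\ge2$, $0\le\mu<L$, $0<\delta<1/2$ and $\delta<\sigma<1$. For every $c>1/\Lambda(\mu,L)$, there are a uniformly convex quadratic satisfying Assumption 2.2, a point $x_0$, and strong Wolfe steplengths $\alpha_0,\alpha_1$ for which (1.2) gives*

$$g_2^Td_2>-c\|g_2\|^2.$$

*Proof.* It suffices to treat $n=2$, since further variables can be added through terms $\frac L2(x^{(i)})^2$ and started at zero. By (2.3)–(2.5), $\Lambda(\mu,L)\to\Lambda(0,L)$ as $\mu\downarrow0$. Since a $\mu$-convex function with $\mu>0$ is convex, we may also assume that $\mu>0$.

Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(\mu,L)$. For $0<t<\pi/2$, put

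$$e=(\cos t,\sin t)^T,\qquad g_0=(-L\sin t,\mu\cos t)^T,\qquad x_0=H^{-1}g_0.$$

Then $g_0^THe=0$. The number $a=e^THe$ ranges over $(\mu,L)$, and $\|He\|^2-a^2=(L-a)(a-\mu)$. Thus the smallest eigenvalue of $Q(e,He)$ is $1/\lambda(a,\omega_*(a))$, which is less than $c$ on a nonempty open set of values of $t$. The quotient $a_0=g_0^THg_0/g_0^Tg_0$ is strictly monotone in $t$. We can therefore fix $t$ in that open set with $a_0^2\ne\mu L$.

The matrix $Q_1=Q(s_0,y_0)=Q(d_0,Hd_0)$ does not depend on $\alpha_0$, and $Q_1Hd_0=d_0$. The operator $Q_1H$ is self-adjoint for the inner product defined by $H$, and $d_0^THe=0$. Hence $e$ is also an eigenvector. By (2.2), its eigenvalue is

$$\nu=\det(Q_1H)=\frac{\mu L}{a_0^2}\ne1.$$

Take first the exact steplength $\bar\alpha_0=1/a_0$, and let $\bar x_1=x_0+\bar\alpha_0d_0$. The gradient $H\bar x_1$ is orthogonal to $g_0$. It is nonzero because $g_0$ is not an eigenvector of $H$. So $\bar x_1$ is a nonzero multiple of $e$, the next direction is $-\nu\bar x_1$, and the exact steplength $\bar\alpha_1=1/\nu$ leads to the origin.

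For arbitrary steplengths,

$$x_2=(I-\alpha_1Q_1H)(x_0+\alpha_0d_0).$$

At $(\bar\alpha_0,\bar\alpha_1)$, the partial derivatives of this map are $(1-1/\nu)d_0$ and $-\nu\bar x_1$, which are linearly independent. Let $z$ be a unit eigenvector for the smallest eigenvalue of $Q(e,He)$. By the inverse function theorem, for small $\tau>0$ there are steplengths for which $g_2=\tau z$, and they tend to $(\bar\alpha_0,\bar\alpha_1)$ as $\tau\to0$.

Since $\delta<1/2$, exact steps on a quadratic satisfy the strong Wolfe conditions strictly. The perturbed steps therefore satisfy them for small $\tau$. Also, $s_1\to-\bar x_1$, so

$$\frac{-g_2^Td_2}{\|g_2\|^2}=z^TQ(s_1,Hs_1)z\longrightarrow z^TQ(e,He)z<c.\qquad\square$$

Compared with (1.6), the constant of Theorem 2.3 is larger by a factor of at least $\frac34(1+L/\mu)$, and it remains positive at $\mu=0$. We do not claim that it is optimal when $\delta\ge1/2$.

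**Remark 2.5.** Between restarts, the implementations in [1, 2] apply one further BFGS update, with the latest pair $(s_k,y_k)$, to a stored matrix of the form (1.3). If $W$ is the inverse of the stored matrix, the inverse of the updated matrix is

$$W-\frac{Ws_ks_k^TW}{s_k^TWs_k}+\frac{y_ky_k^T}{s_k^Ty_k}\preceq(\Lambda(\mu,L)+L)I.$$

Here we used Assumption 2.2 and (2.1) with $\mu$ replaced by $0$. These directions thus satisfy (1.5) with $c=3/(7L-\mu)$.

## 3 On the Failure of Sufficient Descent for Nonconvex Functions

As in the examples of [8, 12, 16], we first prescribe a pattern for the iterates. In our case the pattern only solves a limiting problem, and the true iterates are obtained from the implicit function theorem in a sequence space. We need a polynomial description of (1.2) in the plane.

**Lemma 3.1.** *Let $s,s_+,g,g_+\in\mathbb R^2$ and $y=g_+-g$. Suppose that $s^Ty>0$ and $s_+^Tg_+<0$. Then $s_+$ is a positive multiple of $-Q(s,y)g_+$ if and only if*

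$$\|s\|^4(s_+^Ty)\det(g,g_+)+(s^Tg_+)(s^Ty)^2\det(s,s_+)=0.\tag{3.1}$$

*Proof.* Let $J$ be the counterclockwise rotation by $\pi/2$. The first term in (1.3) is symmetric and annihilates $y$, so it is a multiple of $(Jy)(Jy)^T$. Evaluating its quadratic form at $Js$ gives

$$Q(s,y)=\frac{\|s\|^4}{(s^Ty)^3}(Jy)(Jy)^T+\frac{ss^T}{s^Ty}.$$

Now $(Jy)^Tg_+=-\det(g,g_+)$ and $\det(s_+,Jy)=s_+^Ty$. Hence the left side of (3.1) equals $-(s^Ty)^3\det(s_+,Q(s,y)g_+)$. The sign of the multiple follows from $s_+^Tg_+<0$ and positive definiteness. □

Define

$$F(u,v)=6uv+8v^2-\tfrac13u^3+3u^2v-11uv^2,\qquad\Phi_\varepsilon(u,v)=F(u,v)+\varepsilon^2(u^4+v^4),$$

and, for $\varepsilon>0$,

$$f_\varepsilon(x)=\Phi_\varepsilon\big(x^{(1)},x^{(2)}/\varepsilon\big),\qquad x\in\mathbb R^2.\tag{3.2}$$

This is a coercive quartic polynomial, so its gradient is Lipschitz continuous on a ball containing any given level set. The origin is a nondegenerate saddle point. From

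$$F_u=6v-u^2+6uv-11v^2,\qquad F_v=6u+16v+3u^2-22uv,$$

we obtain

$$\begin{aligned}&F(4,1)=\tfrac{44}3,&&\nabla F(4,1)=(3,0)^T,&&\det\nabla^2F(4,1)=80,\\&F(1,1)=\tfrac{17}3,&&\nabla F(1,1)=(0,3)^T,&&F_{uv}(1,1)=-10.\end{aligned}\tag{3.3}$$

**Theorem 3.2.** *Let $0<\delta<\rho<\sigma<1$. For every sufficiently small $\varepsilon>0$, there are a point $x_0$ and strong Wolfe steplengths for which the iteration (1.2), applied to $f_\varepsilon$, generates an infinite sequence with $x_k\to0$, $g_k\ne0$, and*

$$\frac{-g_k^Td_k}{\|g_k\|^2}=O(\rho^k).$$

*In particular, (1.5) holds for no $c>0$.*

*Proof.* **Step 1: Reduction to a system of equations.** Given points $X_k=(u_k,v_k)^T$, let $x_k=(u_k,\varepsilon v_k)^T$ and

$$G_k=(P_k,R_k)^T=\nabla\Phi_\varepsilon(X_k),\qquad S_k=(\Delta u_k,\Delta v_k)^T=X_{k+1}-X_k.$$

Then $g_k=(P_k,R_k/\varepsilon)^T$, and

$$s_i^Tg_j=S_i^TG_j,\quad\det(s_i,s_j)=\varepsilon\det(S_i,S_j),\quad\det(g_i,g_j)=\varepsilon^{-1}\det(G_i,G_j).$$

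Put

$$\begin{aligned}A_k&=-S_k^TG_k,&B_k&=-S_k^TG_{k+1},\\C_k&=S_{k+1}^T(G_{k+1}-G_k),&D_k&=\Phi_\varepsilon(X_k)-\Phi_\varepsilon(X_{k+1}).\end{aligned}$$

We shall arrange that

$$A_k>0,\qquad D_k>\delta A_k,\qquad|B_k|<\sigma A_k,\qquad\forall k\ge0.\tag{3.4}$$

These inequalities imply the strong Wolfe conditions and $s_k^Ty_k=A_k-B_k>0$. By Lemma 3.1, the sequence $\{x_k\}$ is then generated by (1.2) provided that all the following expressions vanish:

$$\begin{aligned}E_{-1}&=\Delta u_0R_0-\varepsilon^2\Delta v_0P_0,\\E_k&=(\Delta u_k^2+\varepsilon^2\Delta v_k^2)^2\,C_k\det(G_k,G_{k+1})\\&\qquad-\varepsilon^2B_k(A_k-B_k)^2\det(S_k,S_{k+1}),\qquad k\ge0.\end{aligned}\tag{3.5}$$

Indeed, $E_{-1}=\varepsilon\det(s_0,g_0)$, and $E_k$ is $\varepsilon$ times the left side of (3.1). All these expressions are also defined at $\varepsilon=0$.

**Step 2: The unknowns.** For a small $r>0$, prescribe

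$$u_1=1,\qquad u_k=r\rho^{k-2},\quad v_k=u_k^2w_k\quad(k\ge2).$$

The unknowns are $X_0\in\mathbb R^2$, $v_1\in\mathbb R$, and $w=(w_k)_{k\ge2}\in\ell^\infty$.

For $k\ge2$, regard all quantities as polynomials in $u_k,w_k,w_{k+1},w_{k+2},\varepsilon$, with coefficients independent of $k$. The two components of $S_k$ and of $S_{k+1}$ are divisible by $u_k$ and $u_k^2$, respectively. Those of $G_k$ and of $G_{k+1}$ are divisible by $u_k^2$ and $u_k$, respectively. Also, $\Phi_\varepsilon(u,u^2w)$ is divisible by $u^3$.

It follows that $A_k,B_k,C_k,D_k$ and both determinants in (3.5) are divisible by $u_k^3$. Hence $E_k$ is divisible by $u_k^{10}$. Since $\ell^\infty$ is a Banach algebra on which the shift is bounded,

$$\mathcal E(X_0,v_1,w;\varepsilon)=\big(E_{-1},E_0,E_1,(u_k^{-10}E_k)_{k\ge2}\big)$$

is a continuously differentiable map from $\mathbb R^3\times\ell^\infty\times\mathbb R$ to $\mathbb R^3\times\ell^\infty$.

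**Step 3: A solution for $\varepsilon=0$.** We have

$$u^{-2}F_u(u,u^2w)=6w-1+6uw-11u^2w^2.$$

Near $u=0$, this polynomial has a smooth root $\bar w(u)=\frac16+O(u)$. Take $w_k=\bar w(u_k)$ and $v_1=1$. Then $P_k=0$ for all $k\ge1$, so $E_k=0$ for all $k\ge1$.

As $r\to0$, the quotient $S_1^TG_1/\Delta u_1=3(1-v_2)/(1-r)$ tends to $3$. By (3.3) and the inverse function theorem, we can choose $X_0$, tending to $(4,1)^T$, such that

$$G_0=\nabla F(X_0)=\big(S_1^TG_1/\Delta u_1,\ 0\big)^T.$$

Then $R_0=0$ and $C_0=0$, so $E_{-1}=E_0=0$.

We check (3.4) at this solution. By (3.3), as $r\to0$,

$$(A_0,B_0,D_0)\to(9,0,9),\qquad(A_1,B_1,D_1)\to(3,0,17/3).$$

For $k\ge2$,

$$R_k=u_k(6+O(r)),\quad\Delta v_k=u_k^2\Big(-\frac{1-\rho^2}6+O(r)\Big),\quad F(X_k)=u_k^3\Big(\frac23+O(r)\Big).$$

Here and below, the $O(r)$ terms are uniform in $k$. Consequently,

$$\begin{aligned}u_k^{-3}A_k&=1-\rho^2+O(r),&u_k^{-3}B_k&=\rho(1-\rho^2)+O(r),\\u_k^{-3}C_k&=\rho^2(1-\rho)(1-\rho^2)+O(r),&u_k^{-3}D_k&=\tfrac23(1-\rho^3)+O(r).\end{aligned}\tag{3.6}$$

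Thus $B_k/A_k=\rho+O(r)$, where $\rho<\sigma$. Also,

$$\frac{D_k}{A_k}=\frac{2(1+\rho+\rho^2)}{3(1+\rho)}+O(r)=\rho+\frac{2-\rho-\rho^2}{3(1+\rho)}+O(r),$$

where $\rho>\delta$ and $2-\rho-\rho^2>0$. So, for small $r$, (3.4) holds. For $k\ge2$ it holds with a uniform margin after division by $u_k^3$.

**Step 4: Invertibility of the derivative.** We differentiate $\mathcal E$ with respect to $(X_0,v_1,w)$ at the solution of Step 3. Since $P_k=P_{k+1}=0$ for $k\ge1$,

$$\mathrm dE_k=\Delta u_k^4\,C_k\,(R_{k+1}\,\mathrm dP_k-R_k\,\mathrm dP_{k+1}),\qquad k\ge1.\tag{3.7}$$

For $k\ge2$ we have $\mathrm dP_k=u_k^2(6+O(r))\,\mathrm dw_k$. Hence

$$u_k^{-10}\,\mathrm dE_k=\gamma\big[(1+O(r))\,\mathrm dw_k-(\rho+O(r))\,\mathrm dw_{k+1}\big],$$

where $\gamma=36\rho^3(1-\rho)^5(1-\rho^2)>0$. These rows involve only $w$. They form an $O(r)$ perturbation of $\gamma(I-\rho T)$, where $T$ is the left shift on $\ell^\infty$. Since $\|\rho T\|<1$, this block is invertible for small $r$.

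The row $E_1$ does not involve $X_0$. By (3.7) and (3.3),

$$\frac{\partial E_1}{\partial v_1}=-10(1-r)^4C_1R_2\ne0,$$

because $R_2>0$ and $C_1=\Delta v_2(R_2-3)>0$ for small $r$.

Finally, when only $X_0$ varies, the equalities $R_0=C_0=0$ give

$$\mathrm dE_{-1}=\Delta u_0\,\mathrm dR_0,\qquad\mathrm dE_0=-\Delta u_0^4\det(G_0,G_1)\,S_1^T\mathrm dG_0,$$

where $\mathrm dG_0=\nabla^2F(X_0)\,\mathrm dX_0$. For small $r$, the numbers $\Delta u_0$, $\Delta u_1$, $\det(G_0,G_1)$ and $\det\nabla^2F(X_0)$ are nonzero. So this $2\times2$ block is invertible too. The full derivative is block triangular, and is therefore a Banach space isomorphism.

**Step 5: Conclusion.** Fix $r$ so small that Steps 3 and 4 apply and the four quantities in (3.6) are bounded below by a positive constant. The implicit function theorem gives a zero of $\mathcal E(\,\cdot\,;\varepsilon)$ for every small $\varepsilon>0$. As $\varepsilon\to0$, this zero tends in norm to the solution of Step 3.

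By Step 2, the quantities in (3.6), as well as $R_k/u_k$, converge uniformly in $k\ge2$. For small $\varepsilon$, they therefore remain between two positive constants, and (3.4) continues to hold. By Step 1, we have obtained a sequence generated by (1.2) with strong Wolfe steplengths. Clearly $x_k\to0$, and $A_k>0$ implies $g_k\ne0$.

The secant equation $Q(s_k,y_k)y_k=s_k$ gives $y_k^Td_{k+1}=B_k$, whereas $y_k^Ts_{k+1}=C_k$. Hence, for $k\ge2$,

$$\alpha_{k+1}=\frac{C_k}{B_k},\qquad-g_{k+1}^Td_{k+1}=\frac{A_{k+1}B_k}{C_k}=O(u_k^3).$$

On the other hand, $\|g_{k+1}\|^2\ge R_{k+1}^2/\varepsilon^2$, which is at least a positive constant times $u_k^2$. The quotient is thus $O(u_k)=O(\rho^k)$. □

The dimension and the degree in Theorem 3.2 are minimal. For $n=1$, we have $Q(s,y)=s/y\ge1/L$ whenever the gradient is $L$-Lipschitz. A polynomial of degree at most three that is bounded below is convex of degree at most two, so Section 2 applies to it.

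Powell's restart test [15] does not remove the example. For $k\ge1$, the quotient $g_k^Tg_{k+1}/\|g_{k+1}\|^2$ tends uniformly, as $\varepsilon\to0$, to the value of $R_k/R_{k+1}$ in Step 3. This value exceeds $1$ for small $r$. A scheme that starts with $d_0,d_1$ from (1.2), and returns to (1.2) whenever $|g_k^Tg_{k+1}|\ge0.2\|g_{k+1}\|^2$, therefore admits the same iterates.

The saddle point is not essential either. The following proof uses the familiar device of modifying a quadratic on disjoint balls around the iterates; see, for example, [11].

**Corollary 3.3.** *For all $0<\delta<\sigma<1$, there is a coercive function $h:\mathbb R^2\to\mathbb R$ with the following properties.*

1. *Its gradient is globally Lipschitz continuous, and its only stationary point is the minimizer $0$.*
2. *It satisfies the Polyak–Łojasiewicz inequality $\|\nabla h(x)\|^2\ge m\,(h(x)-h(0))$ for some $m>0$ and all $x$.*
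3. *For some starting point and strong Wolfe steplengths, the iteration (1.2) converges linearly to $0$, but (1.5) holds for no $c>0$.*

*Proof.* Take $x_k,g_k,A_k$ from the proof of Theorem 3.2, with $r$ and $\varepsilon$ small. Then $\|x_{k+1}\|\le q\|x_k\|$ for some $q<1$. Moreover, $\|g_k\|/\|x_k\|$ lies between two positive constants, and $A_k=O(\|x_k\|^3)$. Choose $K>0$ such that

$$K(\|x_k\|^2-\|x_{k+1}\|^2)\ge A_k,\qquad\forall k\ge0.\tag{3.8}$$

Using a dilation and a rotation, we can choose a bounded sequence of matrices $M_k=t_kI+\vartheta_kJ$ with $2K\exp(M_k)^Tx_k=g_k$.

Let $\chi$ be a smooth function that equals $1$ near the origin and has compact support in the open unit disk. Let $\psi_k$ be the time-one flow of the vector field $z\mapsto\chi(z)M_kz$. Then $\psi_k$ is a diffeomorphism equal to the identity outside the support of $\chi$, with $\psi_k(0)=0$ and $D\psi_k(0)=\exp(M_k)$. The derivatives $D\psi_k$, $(D\psi_k)^{-1}$ and $D^2\psi_k$ are bounded uniformly in $k$.

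Put $r_k=\eta\|x_k\|$, where $0<\eta<(1-q)/(1+q)$. The balls with centers $x_k$ and radii $r_k$ are disjoint, and accumulate only at the origin. Define

$$\varphi(x)=x_k+r_k\,\psi_k\big((x-x_k)/r_k\big)$$

on the $k$th ball, and $\varphi(x)=x$ elsewhere. Let $h(x)=K\|\varphi(x)\|^2$.

Away from the origin, $h$ is smooth and $\nabla h=2K(D\varphi)^T\varphi$. Hence both $h(x)/\|x\|^2$ and $\|\nabla h(x)\|/\|x\|$ lie between positive constants. Thus $h$ is coercive and continuously differentiable, has no stationary point other than $0$, and satisfies property 2.

On the $k$th ball, $\varphi=O(r_k)$, $D\varphi=O(1)$ and $D^2\varphi=O(1/r_k)$. So $\nabla^2h$ is bounded on $\mathbb R^2\setminus\{0\}$, and property 1 follows.

Finally, $\nabla h(x_k)=g_k$ and $h(x_k)=K\|x_k\|^2$. The directions and the curvature conditions are therefore the same as for $f_\varepsilon$, and (3.8) gives the first inequality in (1.4). This proves property 3. □

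Multiplying $h$ by a positive constant changes neither the directions $d_k$ for $k\ge1$ nor the admissibility of the steps $s_k$. Given $\mu<0<L$, a sufficiently small multiple of $h$ is $\mu$-convex and has an $L$-Lipschitz gradient. Additional variables can be included as in Theorem 2.4. Hence, for $n\ge2$ and $\delta<1/2$, the largest $c\geq 0$ for which (1.5) holds for all $\mu$-convex functions with $L$-Lipschitz gradient, all starting points, and all Wolfe steplengths is

$$c=\begin{cases}1/\Lambda(\mu,L),&0<\mu<L,\\[2pt]3/(4L),&\mu=0,\\[2pt]0,&\mu<0.\end{cases}$$

The same values hold for strong Wolfe steplengths. The examples concern steplengths admitted by these conditions. They make no assertion about a particular line search routine, and (1.7) shows that exact line searches exclude them.
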